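\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\DeclareMathOperator{\EX}{E}
\DeclareMathOperator{\VarX}{Var}
\DeclareMathOperator{\trace}{trace}
\newcommand{\KL}{\mathbb D}
\newcommand{\HD}{\mathbb H}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\Ot}{\tilde O}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{A Sharp Per-Stream Gap to Gaussian Vector Broadcast Channel Capacity with Scalar Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dirty paper coding with scalar lattices approaches the capacity region of Gaussian vector broadcast channels with independent messages as the alphabets grow. This paper finds the speed of convergence. If each real stream of capacity $C$ nats uses at least $\sqrt2\,Le^C/\pi$ points, then truncated Gaussian shaping loses at most $(2+o(1))(\pi L)^{-1/4}e^{-L}$ nats per stream as $L\to\infty$. The bound is uniform in the channel matrices, the power, and the numbers of receivers and antennas. Its exponent, its power of $L$, and its constant are optimal. On a scalar channel with fixed signal-to-noise ratio, Gaussian or nearly Gaussian noise, and strong Gaussian interference, every Gelfand--Pinsker scheme whose auxiliary variable takes $\sqrt2\,Le^C/\pi$ values loses asymptotically at least as much. This converse treats one stream at a time, with the linear precoders fixed.
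\end{abstract}

\section{Introduction}
\c{S}ener, Kramer, Shamai, B\"ohnke, and Xu \cite{bc} proved that dirty paper coding (DPC) with scalar lattices reaches the capacity region of the Gaussian vector broadcast channel in the limit of large alphabets and modulo intervals; cf.\ \cite{dpc21,dpc24}. Their error terms for $M$-ary amplitude shift keying (ASK) are of order $1/M$. Our aim is to find the true loss. For a real stream of capacity $C$, it is described by
\begin{align}
 L=\frac{\pi}{\sqrt2}\,Me^{-C},\qquad
 \gamma(L)=\frac{2\,e^{-L}}{(\pi L)^{1/4}}.
 \label{eq:gamma}
\end{align}
The argument has two parts. Theorem~\ref{thm:ach} shows that, if the alphabets are sized for a common $L$, then all streams simultaneously lose at most $(1+o(1))\gamma(L)$, uniformly over all channels. Theorem~\ref{thm:conv} shows that no scheme with an $M$-ary auxiliary variable does asymptotically better on a stream with fixed $C$, nearly Gaussian noise, and strong Gaussian interference. It assumes no lattice, dither, or modulo receiver. For scalar lattices, whose rates do not depend on the interference, the converse holds at every interference power. We do not optimize jointly over the streams and the linear precoders.

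Sec.~\ref{sec:prelim} collects notation and three inequalities. Sec.~\ref{sec:bc} recalls the model and the scheme, and states the results. Sec.~\ref{sec:ach} and Sec.~\ref{sec:conv} prove Theorems~\ref{thm:ach} and~\ref{thm:conv}, respectively. Sec.~\ref{sec:conc} gives conclusions and open problems.

\section{Preliminaries}
\label{sec:prelim}
\subsection{Notation}
Vectors are underlined, matrices are bold, logarithms are natural, and $j^2=-1$. The number $x\bmod A$ is the point of $x+A\mathbb Z$ in $[-A/2,A/2)$. The Fourier transform is $\hat f(\xi)=\int e^{j\xi t}f(t)\,dt$, and likewise for measures.

Let $\phi_\sigma$ be the zero-mean Gaussian density with \emph{variance} $\sigma$, and let $\phi=\phi_1$. Its tail is
\begin{align}
 \delta(a):=\int_{|x|>\sqrt{2a}}\phi(x)\,dx\le\frac{e^{-a}}{\sqrt{\pi a}}
 \label{eq:tail}
\end{align}
and the ratio of the two sides tends to one as $a\to\infty$. Poisson summation gives
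\begin{align}
 \Delta\sum_{k\in\mathbb Z}\phi_\sigma(x+k\Delta)
 =1+2\sum_{k\ge1}e^{-\frac{2\pi^2k^2\sigma}{\Delta^2}}\cos\frac{2\pi kx}{\Delta}.
 \label{eq:poisson}
\end{align}

We write $h(\cdot)$ for differential entropy, $\KL(P\|Q)$ for divergence, and $\HD(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance of non-negative functions. Probability densities satisfy $\HD^2\le\KL$ and $\|P-Q\|_1\le2\HD(P,Q)$. The quantity
\begin{align*}
 \KL(X)=\tfrac12\log(2\pi e\VarX[X])-h(X)
\end{align*}
is the smallest divergence from the law of $X$ to a Gaussian law. Scaling $X$ does not change it.

\subsection{Three Inequalities}
The first two lemmas are proved in the Appendix. Lemma~\ref{lem:tilt} is a variational bound of Donsker--Varadhan type in which the remainder is kept.

\begin{lemma}\label{lem:tilt}
For probability densities $P,Q$ and bounded $f$,
\begin{align*}
 \KL(P\|Q)\ge\int fP-\int(e^f-1)Q+\HD^2(P,e^fQ).
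\end{align*}
\end{lemma}

The next lemma concerns a damped Fej\'er kernel.

\begin{lemma}\label{lem:kernel}
For $\omega,\zeta>0$, the function
\begin{align*}
 F(t)=\frac{\omega}{2\pi}\left(\frac{\sin(\omega t/2)}{\omega t/2}\right)^2\frac{\zeta^2}{\zeta^2+t^2}
\end{align*}
satisfies $0\le\hat F(\xi)\le\hat F(0)$ for all $\xi$, and
\begin{align}
 \hat F(0)=1-\frac{1-e^{-\zeta\omega}}{\zeta\omega},\qquad
 \hat F(\xi)\le\frac{e^{-\zeta(|\xi|-\omega)}}{2\zeta\omega}.
 \label{eq:kernel}
\end{align}
\end{lemma}

Finally, we use Nelson's hypercontractive inequality \cite{nelson}.

\begin{lemma}\label{lem:nelson}
Let $X$ and $G$ be independent with densities $(1+f)\phi$ and $\phi$. For $|\varrho|<1$, write the density of $\varrho X+\sqrt{1-\varrho^2}\,G$ as $(1+f_\varrho)\phi$. Then
\begin{align*}
 \int f_\varrho^2\,\phi\le\left(\int|f|^{1+\varrho^2}\phi\right)^{2/(1+\varrho^2)}.
\end{align*}
\end{lemma}

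\section{Gaussian Vector Broadcast Channels}
\label{sec:bc}
\subsection{Model and Coding Schemes}
A transmitter with $n_{\rm t}$ antennas has an independent message for each of $K$ receivers. Receiver $k$ has $n_k$ antennas and observes
\begin{align}
 \underline Y_k={\bf H}_k\underline X+\underline Z_k
 \label{eq:model}
\end{align}
where ${\bf H}_k$ is complex and $\EX[\|\underline X\|^2]\le P_X$. The noise is circularly symmetric Gaussian with a non-singular covariance matrix. Successive DPC \cite{gp,costa,cs} achieves the capacity region \cite{wss}, and one may implement DPC with high-dimensional lattices \cite{esz}.

The capacity results for scalar lattices in \cite{dpc24,bc} are limit theorems, as is their source coding counterpart in \cite{ds}. A recent preprint \cite{pre} reports the same limit theorem together with polar code simulations. The closest quantitative results use discrete Gaussians and the flatness factor \cite{lb,cdl,lylw}, including for single-user DPC \cite{ll}. Such estimates give exponentially small gaps for Gaussian noise, but they do not identify the optimal decay. Wu and Verd\'u \cite{wv} proved exponential decay for $M$-point inputs without interference.

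\subsection{Capacity-Achieving Scheme}
Fix an encoding order, say $1,\dots,K$, and covariance matrices ${\bf K}_k$ with $\sum_k\trace({\bf K}_k)\le P_X$. Noise whitening and a singular value decomposition turn the channel of each receiver into parallel channels \cite[Sec.~III]{bc}. We call the real and imaginary parts of those with positive gain \emph{streams}, and we feed any remaining inputs with independent Gaussian symbols. Receiver $k$ has at most $2\min(n_{\rm t},n_k)$ streams. After scaling, stream $i$ is
\begin{align}
 Y_i=X_i+S_i+Z_i,\qquad Z_i=G_i+\sum\nolimits_l\kappa_{i,l}X_l.
 \label{eq:stream}
\end{align}
The interference $S_i$ depends on the inputs for earlier receivers. The sum runs over the streams of later receivers, and $G_i$ is Gaussian with positive variance.

If the inputs are independent with zero mean and unit variance, then the power constraint holds and $N_i=\VarX[Z_i]$ does not depend on their laws. Define
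\begin{align*}
 C_i=\frac12\log\Big(1+\frac1{N_i}\Big),\quad
 \alpha_i=\frac1{1+N_i},\quad \beta_i=1-\alpha_i
\end{align*}
so that $\beta_i=e^{-2C_i}$. Give each receiver any rate up to the sum of the $C_i$ of its streams. The convex hull of these tuples, over all orders and covariance matrices, is the capacity region \cite{wss}.

\subsection{Parallel DPC with Scalar Lattices}
We drop the stream index when possible. Choose a modulo interval of length $A$, an $M$-ASK alphabet with spacing $\Delta=A/M$, and a shaping density $q$ on the interval. Each stream has its own independent dither $D$, uniform on the interval. The scheme of \cite{dpc21,dpc24,bc} is
\begin{align*}
 S'&=(\alpha S+D)\bmod A, & X&=(U-S')\bmod A,\\
 Y'&=(\alpha Y+D)\bmod A
\end{align*}
where the ASK symbol $U$ is drawn with probabilities $P(u|s')$ proportional to $q((u-s')\bmod A)$.

We use the following facts from \cite{dpc24,bc}. The symbol $U$ is uniform, and $U,X,Z$ are independent. The input $X$ has density $q/d$ on the interval, where
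\begin{align*}
 d(x)=\Delta\sum\nolimits_{k=0}^{M-1}q((x+k\Delta)\bmod A).
\end{align*}
The inputs of all streams are independent, and the rates
\begin{align}
 R=I(U;Y')-I(U;S')
 \label{eq:rate}
\end{align}
are simultaneously achievable. Moreover, $Y'=(U+Z')\bmod A$ with $Z'=\alpha Z-(1-\alpha)X$, so \eqref{eq:rate} does not depend on the law of $S$.

\subsection{Gap to Capacity}
\begin{theorem}\label{thm:ach}
There is an absolute constant $L_0$ with the following property. Consider any channel \eqref{eq:model}, order, and covariance matrices, any $L\ge L_0$, and any integers
\begin{align}
 M_i\ge\frac{\sqrt2}{\pi}\,L\,e^{C_i}.
 \label{eq:sizes}
\end{align}
There are modulo intervals and truncated Gaussian shaping densities for which all inputs have zero mean and unit variance, and all streams satisfy
\begin{align}
 C_i-R_i\le\Big(1+\frac{\log L}{L}\Big)\gamma(L).
 \label{eq:ach}
\end{align}
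\end{theorem}

Time sharing among such designs thus approaches every tuple in the capacity region, and receiver $k$ loses at most $2\min(n_{\rm t},n_k)$ times the right-hand side of \eqref{eq:ach}.

For the converse, consider a real channel $Y=X+S+Z$ where $Z$ has zero mean and variance $N$, and let $C=\frac12\log(1+1/N)$. An \emph{$M$-ary scheme} is a triple $(D,U,X)$, jointly distributed with $S$, such that $D$ is independent of $S$, $U$ takes at most $M$ values, and $\EX[X^2]\le1$. The noise $Z$ is independent of $(S,D,U,X)$. Here $D$ is arbitrary common randomness and $X$ may take any real value. The Gelfand--Pinsker rate of the scheme is
\begin{align}
 R_{\rm GP}=I(U;Y|D)-I(U;S|D).
 \label{eq:gp}
\end{align}

\begin{theorem}\label{thm:conv}
Fix $N>0$ and $c>0$, and define $L$ by \eqref{eq:gamma}. Suppose $S$ is Gaussian with variance at least $M^9$, and $\KL(Z)\le e^{-(1+c)L}$. Then every $M$-ary scheme satisfies
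\begin{align}
 C-R_{\rm GP}\ge(1-o(1))\,\gamma(L)
 \label{eq:conv}
\end{align}
as $M\to\infty$, where the $o(1)$ term depends only on $M,N,c$.
\end{theorem}

A scalar lattice scheme with $\EX[X^2]\le1$ and arbitrary $A$, $q$, and scaling coefficient is an $M$-ary scheme. It has $R\le R_{\rm GP}$ because $I(U;Y')\le I(U;Y,D)$ and $I(U;S')=I(U;S,D)$. Since $R$ does not depend on $S$, the bound \eqref{eq:conv} holds for $C-R$ under \emph{every} interference. The Appendix deduces the following result.

\begin{corollary}\label{cor:bc}
Fix a channel, an order, and covariance matrices. Let $M_i$ be the least integer satisfying \eqref{eq:sizes}, and let $L_i=\pi M_ie^{-C_i}/\sqrt2$. As $L\to\infty$, there are truncated Gaussian designs with
\begin{align*}
 C_i-R_i=(1+o(1))\,\gamma(L_i)\quad\text{for all }i.
\end{align*}
Suppose one stream changes its modulo interval, shaping density, and scaling coefficient, keeping $M_i$ and $\EX[X_i^2]\le1$. Then its loss remains at least $(1-o(1))\gamma(L_i)$. For the streams of receiver $K$, this is true even if all streams change.
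\end{corollary}

The theorems also settle the alphabet size for the scalar channel with Gaussian noise and fixed $N$. Let $\Gamma(M)$ be the supremum, over all laws of $S$, of the infimum of $C-R_{\rm GP}$ over $M$-ary schemes. Then $\Gamma(M)=(1+o(1))\gamma(L)$. Hence, as $\varepsilon\to0$, the least $M$ with $\Gamma(M)\le\varepsilon$ is
\begin{align*}
 \left\lceil\frac{\sqrt2\,e^C}{\pi}\left(\log\frac2\varepsilon-\frac14\log\Big(\pi\log\frac1\varepsilon\Big)+o(1)\right)\right\rceil.
\end{align*}
Without interference, $M$-point Gauss quadrature loses only $O((1+N)^{-2M})$ \cite{wv}, which is exponentially smaller if $N\ge3$. Known interference leaves the capacity unchanged, but it can therefore slow the convergence to it.

\section{Proof of Theorem~\ref{thm:ach}}
\label{sec:ach}
In this section, $\Ot(y)$ denotes a quantity of magnitude at most $L^{c_0}y$ for $L\ge L_0$, where $c_0$ and $L_0$ are absolute constants.

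\subsection{A Bound on the Loss}
\begin{lemma}\label{lem:loss}
Let $\vartheta(z)=\Delta\sum_k\phi_\beta(z+k\Delta)$. If all inputs have zero mean and unit variance, then
\begin{align}
 C-R\le\KL(X)+\EX[\log\vartheta(Z')].
 \label{eq:loss}
\end{align}
\end{lemma}
\begin{IEEEproof}
We have $I(U;S')=\log A-h(X)$ and $h(Y')=\log M+h(Z'\bmod\Delta)$. Also, $h(Y'|U)=h(Z'\bmod A)\le h(Z')$. The variance of $Z'$ is $\alpha^2N+\beta^2=\beta$, so
\begin{align*}
 C-R\le\KL(X)-\KL(Z')+\log\Delta-h(Z'\bmod\Delta).
\end{align*}
The last two terms sum to $\KL(p_{Z'\bmod\Delta}\|\vartheta/\Delta)+\EX[\log\vartheta(Z')]$. This divergence is at most $\KL(Z')$ by data processing.
\end{IEEEproof}

\subsection{Choice of the Inputs}
All streams use
\begin{align*}
 a=L-\tfrac14\log(\pi L),\qquad b=L^2/a\ge2L-a.
\end{align*}
For a given stream, set $\omega=\sqrt{b/\beta}$, $\Delta_0=2\pi/\omega$, $A_0=M\Delta_0$, and $\eta=e^{-\omega^2/2}\le e^{-L/2}$. Condition \eqref{eq:sizes} says that $A_0/2\ge\sqrt{2a}$. Let $X_0$ be the input for the interval length $A_0$ and the truncation of $\phi$. It is symmetric; call its variance $\sigma_0^2$. We scale the interval and the shaping density by $1/\sigma_0$, so that $X=X_0/\sigma_0$ and $\Delta=\Delta_0/\sigma_0$.

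\begin{lemma}\label{lem:input}
We have $\sigma_0^2=1+\Ot(e^{-L})$ and, for all real $\xi$,
\begin{align}
 \KL(X)&\le\delta(a)+\eta^2+\Ot(e^{-3L/2})\label{eq:in1}\\
 \hat p_X(\xi)&=e^{-\xi^2/2}\,m(\xi)+\xi^2\,\Ot(e^{-L})\label{eq:in2}\\
 \hat p_X(\xi)&=e^{-\xi^2/2}+\xi^2\,\Ot(e^{-L/2})\label{eq:in3}
\end{align}
where $m(\xi)=1-2\eta^2(\cosh\omega\xi-1)$ lies in $[0,1]$ for $|\xi|\le\omega$.
\end{lemma}
\begin{IEEEproof}
By \eqref{eq:poisson}, the density of $X_0$ on its interval is $\phi/d_0$, where
\begin{align*}
 d_0(x)=1+2\eta\cos\omega x-\tau(x)+O(\eta^4)
\end{align*}
and $\tau(x)$ sums the terms $\Delta_0\phi(x+k\Delta_0)$ whose argument is outside the interval. The average of $\tau$ over a period is at most $\delta(a)$. Since $\phi$ is monotone on each tail,
\begin{align*}
 0\le\tau(x)\le\delta(a)+2\Delta_0\phi(\sqrt{2a})=\Ot(e^{-L}).
\end{align*}
The variable $X_0\bmod\Delta_0$ is uniform, so $\KL(p_{X_0}\|\phi)$ is the average of $-\log d_0$ over a period. Expanding the logarithm to second order proves \eqref{eq:in1}.

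Next, the function $p_1(x)=\phi(x)(1+2\eta^2-2\eta\cos\omega x)$ has transform $e^{-\xi^2/2}m(\xi)$, integral one, and second moment $1+2\omega^2\eta^2$. The difference $p_{X_0}-p_1$ is even, has integral zero, and satisfies $\int x^2|p_{X_0}-p_1|=\Ot(e^{-L})$. As $\omega^2\eta^2\le be^{-b}$, the claim on $\sigma_0^2$ follows. The inequality $|1-\cos\xi x|\le\xi^2x^2/2$ gives \eqref{eq:in2} for $X_0$. The same argument with $\phi$ in place of $p_1$ gives \eqref{eq:in3} for $X_0$. Passing to $X$ changes the transform by at most $\xi^2|\sigma_0^2-1|/2$, because $|\hat p_{X_0}'(\xi)|\le\sigma_0^2|\xi|$. Finally, $2\eta^2(\cosh\omega^2-1)=(1-\eta^2)^2\le1$.
\end{IEEEproof}

\subsection{The Effective Noise}
Consider stream $i$. By \eqref{eq:stream}, we have $\omega Z'=G+\sum_l\xi_lX_l$ with independent terms and Gaussian $G$, where
\begin{align*}
 \VarX[G]+\sum\nolimits_l\xi_l^2=b,\qquad \xi_i=-\beta\omega.
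\end{align*}
In particular, for every stream $l$,
\begin{align}
 |\xi_l|\le\sqrt b\le\omega_l.
 \label{eq:range}
\end{align}
Now $\EX[\cos\omega Z']$ is a product of characteristic functions. Two products of numbers in $[-1,1]$ differ by at most the sum of the absolute differences of their factors. The errors in \eqref{eq:in2} therefore add up to $b\,\Ot(e^{-L})$, however many streams there are. We use $0\le m_l(\xi_l)\le1$ for all $l$, and $\omega|\xi_i|=b$, to obtain
\begin{align*}
 \EX[\cos\omega Z']&\le e^{-b/2}m_i(\xi_i)+\Ot(e^{-L})\\
 &\le e^{-b/2}-\eta^2e^{b/2}+\Ot(e^{-L}).
\end{align*}
In the same way, \eqref{eq:in3} gives $\EX[\cos2\omega Z']=\Ot(e^{-L/2})$. Both estimates remain true with $\sigma_0\omega=2\pi/\Delta$ in place of $\omega$ inside the cosines, since $\EX|\omega Z'|\le\sqrt b$.

By \eqref{eq:poisson}, we have $\vartheta(z)=1+2e^{-b/2}\cos(\sigma_0\omega z)+\Ot(e^{-3L/2})$, and hence
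\begin{align*}
 \log\vartheta(z)&=2e^{-b/2}\cos(\sigma_0\omega z)\\
 &\quad-e^{-b}\big(1+\cos(2\sigma_0\omega z)\big)+\Ot(e^{-3L/2}).
\end{align*}
Thus $\EX[\log\vartheta(Z')]\le e^{-b}-2\eta^2+\Ot(e^{-3L/2})$. With \eqref{eq:loss} and \eqref{eq:in1}, we get
\begin{align*}
 C-R\le\delta(a)+e^{-b}+\Ot(e^{-3L/2}).
\end{align*}
Here $e^{-b}\le\gamma(L)/2$, and $\delta(a)\le\sqrt{L/a}\,\gamma(L)/2$ by \eqref{eq:tail}. Since $\sqrt{L/a}=1+(\frac18+o(1))(\log L)/L$, the bound \eqref{eq:ach} follows for large $L_0$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:conv}}
\label{sec:conv}
We first show that a scheme with a small loss must pick $X+\alpha S$ from a weighted point set that hardly depends on $S$. If this set is coarse, the output density has a ripple. If it is fine, $M$ labels do not suffice for the points that are needed. The two effects reproduce the terms $e^{-b}$ and $\delta(a)$ above.

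In this section, $\alpha=1/(1+N)$ and $\beta=1-\alpha$ are fixed, $L=\pi M\sqrt{\beta/2}$ is large, and $\gamma=\gamma(L)$. All estimates are uniform over the schemes. We write $x\preceq y$ for $x\le e^{o(L)}y$.

\subsection{The Loss as a Divergence}
We may write $X$ as a function of $(U,S,D)$ and an independent random variable. Appending this variable to $D$ preserves $I(U;S|D)$ and does not decrease $I(U;Y|D)$. So assume $X$ is a function of $(U,S,D)$, and condition on a value of $D$.

Given $\alpha S=r$, the encoder selects the label $u$ with some probability $p_u(r)$ and sends $x_u(r)$. Let $V=\alpha Y$ and $g_u(v)=\Pr[U=u|V=v]$, with $\sum_ug_u(v)=1$ for all $v$. Let $\tilde P_r$ be the density of $(U,V)$ given $\alpha S=r$, and define
\begin{align*}
 Q_r(u,v)=\phi_\alpha(v-r)\,g_u(v),\qquad \cD(r)=\KL(\tilde P_r\|Q_r).
\end{align*}
Expanding the divergence gives
\begin{align*}
 \EX[\cD(\alpha S)]&=I(U;S|Y)-h(Y|S)\\
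 &\quad+\tfrac12\log(2\pi(1+N))+\tfrac\alpha2(\EX[X^2]+N).
\end{align*}
The chain rule gives $R_{\rm GP}=h(Y|S)-h(Z)-I(U;S|Y)$. Therefore
\begin{align*}
 C-R_{\rm GP}=\EX[\cD(\alpha S)]-\KL(Z)+\tfrac\alpha2(1-\EX[X^2]).
\end{align*}
The last term has a non-negative average over $D$, and $\KL(Z)=o(\gamma)$. It remains to show that $\EX[\cD(\alpha S)]\ge(1-o(1))\gamma$.

Set $\ell=L^4$ and $I_k=[-kL^2,\ell+kL^2]$ for $k=0,1,2,3$. We will prove, for arbitrary functions $p_u,x_u,g_u$ as above, that
\begin{align}
 \int_{I_3}\cD(r)\,dr\ge(1-o(1))\,\ell\gamma.
 \label{eq:local}
\end{align}
The same bound then holds on every translate of $I_3$. Tile $\mathbb R$ with translates, and replace the density of $\alpha S$ by its infimum on each tile. This density is unimodal with maximum $O(M^{-9/2})$, so the mass lost is $O(\ell M^{-9/2})=o(1)$. Thus \eqref{eq:local} implies the theorem.

Let $P_r$ be $\tilde P_r$ with $Z$ replaced by Gaussian noise of variance $N$, so $\HD^2(\tilde P_r,P_r)\le\KL(Z)$. Define the position, weight, and bump of label $u$ by
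\begin{gather*}
 t_u(r)=r+x_u(r),\qquad w_u(r)=p_u(r)/\phi(x_u(r)),\\
 B_{u,r}(v)=w_u(r)\,\phi_\beta(v-t_u(r)).
\end{gather*}
We have $\alpha^2N=\alpha\beta$ and
\begin{align}
 \phi_\alpha(v-r)\phi_\beta(v-t)=\phi(t-r)\,\phi_{\alpha\beta}(v-\beta r-\alpha t).
 \label{eq:product}
\end{align}
Hence $P_r(u,v)=\phi_\alpha(v-r)B_{u,r}(v)$, and $\cH(r):=\HD(P_r,Q_r)$ satisfies
\begin{align}
 \cH(r)^2=\sum_u\int\phi_\alpha(v-r)\big(\sqrt{B_{u,r}}-\sqrt{g_u}\big)^2dv.
 \label{eq:hell}
\end{align}
We may assume $\int_{I_3}\cD\le\ell e^{-L}$, since \eqref{eq:local} holds otherwise. From $\cH^2\le2\cD+2\KL(Z)$, we obtain
\begin{align}
 \int_{I_3}\cH^2\le\cH_0^2:=3\ell e^{-L},\qquad
 \int_{I_3}(\cH+\cH_0)\preceq e^{-L/2}.
 \label{eq:small}
\end{align}
For each integer $m$ with $[m,m+1)\subset I_3$, pick $r_m\in[m,m+1)$ such that $\cH(r_m)\le\cH_0$.

\subsection{A Common Point Set}
Let $x_*=2\sqrt{L/\alpha}$. The bumps for nearby values of $r$ must agree, because they approximate the same $g_u$.

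\begin{lemma}\label{lem:step}
There is a number $\Theta=e^{O(\sqrt L)}$ with the following property. If $|r-r'|\le2$, $|x_u(r)|\le x_*+3$, $p_u(r)>0$, and
\begin{align*}
 \theta:=\Theta\,\big(\cH(r)+\cH(r')\big)/\sqrt{p_u(r)}\le1
\end{align*}
then $|t_u(r')-t_u(r)|+|\log(w_u(r')/w_u(r))|\le\theta$.
\end{lemma}
\begin{IEEEproof}
Let $v_0=r+\alpha x_u(r)$. For $|v-v_0|\le1$, we have $\phi_\alpha(v-r)\le e^{O(\sqrt L)}\phi_\alpha(v-r')$ and $P_r(u,v)\ge p_u(r)\phi_{\alpha\beta}(1)$. Use \eqref{eq:hell} for $r$ and $r'$, and the triangle inequality, to get
\begin{align*}
 \int_{v_0-1}^{v_0+1}\Big(\sqrt{B_{u,r'}/B_{u,r}}-1\Big)^2dv\le\theta_0^2
\end{align*}
with $\theta_0=e^{O(\sqrt L)}(\cH(r)+\cH(r'))/\sqrt{p_u(r)}$. For a suitable $\Theta$, the hypothesis makes $\theta_0$ small, so $w_u(r')>0$. The integrand is at most $2\theta_0^2$ at some point in each outer quarter of the interval. Writing $t,w$ and $t',w'$ for the parameters at $r$ and $r'$, the function
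\begin{align}
 \log\frac{B_{u,r'}(v)}{B_{u,r}(v)}=\log\frac{w'}{w}+\frac{(t'-t)(2v-t-t')}{2\beta}
 \label{eq:affine}
\end{align}
is affine in $v$. It is $O(\theta_0)$ at two points that are at least one apart. Its slope gives $|t'-t|=O(\theta_0)$. Since $|v_0-t|=O(\sqrt L)$, its value gives $|\log(w'/w)|=O(\sqrt L\,\theta_0)$.
\end{IEEEproof}

Let $\mu_r$ be the measure that places mass $w_u(r)$ at $t_u(r)$ for each $u$. Then $\phi(t-r)\mu_r(dt)$ is a probability measure. We join these measures with the partition of unity $\chi_m(t)=\max(0,1-|t-m|)$:
\begin{align*}
 \mu=\sum\nolimits_m\chi_m\,\mu_{r_m}.
\end{align*}
Each summand has mass at most $1/\phi(2)$, so $\mu$ has mass $O(1)$ on every unit interval.

\begin{lemma}\label{lem:common}
Let $r\in I_2$. If $|\psi|\le1$ and $\psi$ has Lipschitz constant at most one, then
\begin{align*}
 \left|\int\psi(t)\,\phi(t-r)\,(\mu_r-\mu)(dt)\right|\preceq\cH(r)+\cH_0.
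\end{align*}
\end{lemma}
\begin{IEEEproof}
Split the integral using $\psi_m(t)=\chi_m(t)\phi(t-r)\psi(t)$. The terms with $|m-r|>x_*+1$ involve only $|t-r|>x_*$. Their total is $O(e^{-2L})$ for $\mu$. For $\mu_r$, it is at most
\begin{align*}
 \sum_{u:|x_u(r)|>x_*}p_u(r)&\le2P_r(|V-r|>\alpha x_*)\\
 &\le4Q_r(|V-r|>\alpha x_*)+4\cH(r)^2
\end{align*}
which is at most $4e^{-2L}+4\sqrt2\,\cH(r)$.

For each of the $O(\sqrt L)$ remaining $m$, we must compare $\int\psi_m\,d\mu_r$ with $\int\psi_m\,d\mu_{r_m}$. The supremum and Lipschitz constant of $\psi_m$ are $\preceq\phi(m-r)$. Move along $r,r_{\lfloor r\rfloor},\dots,r_m$. There are $O(\sqrt L)$ steps of length at most two, and all points are within $|m-r|+1$ of $m$.

Fix a step and a label. The label contributes a term $w\psi_m(t)$ at each end of the step. Suppose these are not both zero, and let $p,x,w,\theta$ refer to the end with the larger magnitude. Then $|x|\le|m-r|+2$, so $w\phi(m-r)\preceq p$. The two terms differ by $\preceq\theta w\phi(m-r)$: this follows from Lemma~\ref{lem:step} if $\theta\le1$, and it is trivial if $\theta>1$. Finally, $\theta p\preceq\cH(r)+\cH_0$. Sum over the $M$ labels, the steps, and $m$.
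\end{IEEEproof}

We next extract the points that carry almost all of the mass. Let $\epsilon=e^{-\alpha L/3}$.

\begin{lemma}\label{lem:points}
There are finitely many triples $(u_n,t_n,w_n)$ with $t_n\in I_0$ and $w_n\ge L^{-3}$ such that:
\begin{itemize}
\item[(a)] If $|m-t_n|\le\sqrt{2\beta L}$, then
\begin{align*}
 |t_{u_n}(r_m)-t_n|+|\log(w_{u_n}(r_m)/w_n)|\le\epsilon.
\end{align*}
\item[(b)] If $n\ne n'$ and $u_n=u_{n'}$, then $|t_n-t_{n'}|>\sqrt{2\beta L}-1$.
\item[(c)] We have $\mu\ge\sum_n\mu^{(n)}$, where $\mu^{(n)}$ is a positive measure of mass $(1+O(\epsilon))w_n$ supported within $\epsilon$ of $t_n$.
\item[(d)] The total weight $\Sigma=\sum_nw_n$ is at least $(1-O(L^{-2}))\ell$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
Call a pair $(m,u)$ heavy if $t=t_u(r_m)\in I_0$, $|t-m|<1$, and $w=w_u(r_m)\ge L^{-3}$. Choose a maximal family of heavy pairs in which pairs with the same label have positions at least one apart. These pairs define the triples.

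Start from a heavy pair and move through consecutive integers $m'$ with $|m'-t|\le\sqrt{2\beta L}$. As long as the accumulated change in the position and log-weight is at most one, we have $p_u(r_{m'})\ge e^{-\beta L-o(L)}$. Lemma~\ref{lem:step} then bounds the next change by $e^{-\alpha L/2+o(L)}$. Induction over $O(\sqrt L)$ steps proves (a). If (b) failed, then (a) would give $|t_n-t_{n'}|\le\epsilon$, contrary to the choice of the family.

Let $\mu^{(n)}$ consist of the terms of $\mu$ with label $u_n$ and $|m-t_n|\le2$. No term is used twice, by (b). Claim (c) now follows from (a) and $\sum_m\chi_m=1$.

Apply Lemma~\ref{lem:common} with $\psi=1$ and integrate over $r\in I_0$. This gives $\int(1_{I_0}*\phi)\,d\mu=\ell+o(1)$, so $\mu(I_0)\ge\ell-O(1)$. By maximality, every heavy pair occurs in some $\mu^{(n)}$. The other pairs contribute $O(\ell ML^{-3})=O(\ell L^{-2})$ to $\mu(I_0)$. This proves (d).
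\end{IEEEproof}

\subsection{Splitting the Loss}
Write $P_r(v)$ and $Q_r(v)$ for the marginal densities of $V$. Define the ripple
\begin{align*}
 f(v)=\int_{I_2}\big(P_r(v)-Q_r(v)\big)\,dr.
\end{align*}
By \eqref{eq:small}, we have $|\hat f|\le\|f\|_1\preceq e^{-L/2}$. Also, $|\hat f(\xi)|\le2|I_2|e^{-\alpha\beta\xi^2/2}$. Fourier inversion thus gives $\|f\|_\infty\preceq e^{-L/2}$.

Apply Lemma~\ref{lem:tilt} to $\tilde P_r$, $Q_r$, and $f$. We can replace $\tilde P_r$ by $P_r$ because
\begin{align*}
 \Big|\int f\,(\tilde P_r-P_r)\Big|&\le2\|f\|_\infty\sqrt{\KL(Z)}=o(\gamma)\\
 \HD^2(\tilde P_r,e^fQ_r)&\ge(1-1/L)\,\HD^2(P_r,e^fQ_r)-L\,\KL(Z).
\end{align*}
Now integrate over $r\in I_2$. The terms linear in $f$ give $\|f\|_2^2$. We have $0\le e^f-1-f\le(\frac12+o(1))f^2$ and $\int_{I_2}Q_r(v)\,dr\le1$. Therefore
\begin{align}
 \int_{I_2}\cD(r)\,dr\ge(1-o(1))(T_1+T_2)-o(\ell\gamma)
 \label{eq:split}
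\end{align}
where
\begin{align*}
 T_1=\tfrac12\|f\|_2^2,\qquad T_2=\int_{I_2}\HD^2(P_r,e^fQ_r)\,dr.
\end{align*}
The mean weight $\bar w=\sum_nw_n^2/\Sigma$ takes the role of the ASK spacing.

\begin{lemma}\label{lem:two}
Let $\Delta=\sqrt{8a}/M$ and $b=L^2/a$. Uniformly for $|a-L|\le\log L$, we have
\begin{align}
 \bar w\ge\Delta&\ \Longrightarrow\ T_1\ge(1-o(1))\,\ell\,e^{-b}\label{eq:coarse}\\
 \bar w\le\Delta&\ \Longrightarrow\ T_2\ge(1-o(1))\,\ell\,\delta(a).\label{eq:fine}
\end{align}
\end{lemma}

The lemma is proved in the next two subsections. To finish the theorem, let $\bar a=(M\bar w)^2/8$. If $\bar a>L+\log L$, then \eqref{eq:coarse} with $a=L+\log L$ gives $T_1\ge\ell\gamma$. If $\bar a<L-\log L$, then \eqref{eq:fine} with $a=L-\log L$ gives $T_2\ge\ell\gamma$. Otherwise, both bounds apply with $a=\bar a$. In this case $a+b=2L+o(1)$, so
\begin{align*}
 \delta(a)+e^{-b}\ge2\sqrt{\delta(a)e^{-b}}=(1+o(1))\gamma.
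\end{align*}
In all three cases, \eqref{eq:split} yields \eqref{eq:local}.

\subsection{Coarse Point Sets: Proof of \eqref{eq:coarse}}
We test $\mu$ against a non-negative kernel, in the manner of the linear programming bounds for packings and energy \cite{ce,ck}. The first task is to express the local spectrum of $\mu$ through $f$. Let $\omega=2\pi/\Delta$, so that $\beta\omega^2=b=L+O(\log L)$. Define
\begin{align*}
 W_\sigma(t)=e^{-t^2/(2(L^2+\sigma))},\qquad \lambda_\sigma=L^2/(L^2+\sigma)
\end{align*}
and $\lambda=\lambda_\beta$. For a center $z\in I_1$, let $f_z(v)=W_0(v)f(z+v)$ and $\nu_z(dt)=W_\beta(t)(\mu(z+dt)-dt)$. The function $e_\xi(v)=W_0(v-z)e^{j\xi(v-z)}$ satisfies
\begin{align}
 (e_\xi*\phi_\sigma)(z+t)=\sqrt{\lambda_\sigma}\,e^{-\lambda_\sigma\sigma\xi^2/2}\,W_\sigma(t)\,e^{j\lambda_\sigma\xi t}.
 \label{eq:window}
\end{align}
By \eqref{eq:product}, the transform $\hat f_z(\xi)=\int e_\xi f$ equals
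\begin{align*}
 \int_{I_2}\!\int(e_\xi*\phi_{\alpha\beta})(\beta r+\alpha t)\,\phi(t-r)\,\big(\mu_r(dt)-dt\big)\,dr.
\end{align*}

Let $|\xi|\le2\omega$. By Lemma~\ref{lem:common}, \eqref{eq:small}, and \eqref{eq:window}, replacing $\mu_r$ by $\mu$ causes an error $\preceq e^{-L/2-\alpha\beta\xi^2/2}$. Next, extend the $r$-integral to $\mathbb R$. The added error is $e^{-\Omega(L^2)}$, because $|r-z|\ge L^2$ outside $I_2$, and one of $|t-r|$ and $|\beta r+\alpha t-z|$ is at least $|r-z|/2$. Since $\alpha\beta+\beta^2=\beta$, integrating over $r$ now gives
\begin{align*}
 \int(e_\xi*\phi_\beta)(t)\big(\mu(dt)-dt\big)=\sqrt\lambda\,e^{-\lambda\beta\xi^2/2}\,\hat\nu_z(\lambda\xi).
\end{align*}
Solve for $\hat\nu_z$ and use $\lambda=1-O(L^{-2})$. For $|\xi|\le\omega+1$, the error becomes $\preceq e^{-L/2+\beta^2\xi^2/2}\preceq e^{-\alpha L/2}$. In this range we thus have
\begin{align}
 |\hat\nu_z(\xi)|^2\le(1+o(1))\,e^{\beta\xi^2}|\hat f_z(\xi/\lambda)|^2+e^{-\alpha L+o(L)}.
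 \label{eq:spectrum}
\end{align}
For all $\xi$, the mass bound on $\mu$ gives $|\hat\nu_z(\xi)|=O(L)$.

Take $F$ from Lemma~\ref{lem:kernel} with $\zeta=2\beta\omega$, so $\zeta\omega=2b$. Then
\begin{align}
 \hat F(\xi)\le\frac{1+o(1)}{4b}\,e^{b-\beta\xi^2}\quad\text{for }|\xi|\le\omega+L^{-1/4}.
 \label{eq:edge}
\end{align}
Indeed, $\beta\xi^2=b+\zeta(|\xi|-\omega)+\beta(|\xi|-\omega)^2$, so \eqref{eq:kernel} gives \eqref{eq:edge} when $|\xi|$ is within $L^{-1/4}$ of $\omega$. For smaller $|\xi|$, the right-hand side of \eqref{eq:edge} exceeds one. Also by \eqref{eq:kernel}, the integral of $\hat F$ over $|\xi|>\omega+L^{-1/4}$ is $e^{-\Omega(L^{1/4})}$.

Parseval's identity gives
\begin{align*}
 \mathcal E_z&:=\iint F(t-t')W_\beta(t-z)W_\beta(t'-z)\,\mu(dt)\mu(dt')\\
 &=\frac1{2\pi}\int\hat F(\xi)\,\big|\hat W_\beta(\xi)+\hat\nu_z(\xi)\big|^2d\xi.
\end{align*}
The cross term is exponentially small in $L$. For $|\xi|\le1$, this follows from \eqref{eq:spectrum} and $|\hat f_z|\le\|f\|_1$. For $|\xi|>1$, it follows from $\hat W_\beta(\xi)=O(Le^{-L^2\xi^2/2})$. Combining \eqref{eq:spectrum} and \eqref{eq:edge}, we get
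\begin{align}
 \mathcal E_z\le\hat F(0)\|W_\beta\|_2^2+\frac{(1+o(1))e^b}{4b}\|f_z\|_2^2+O(L^{-2}).
 \label{eq:energy}
\end{align}

Integrate \eqref{eq:energy} over $z\in I_1$ and divide by $\|W_\beta\|_2^2$. On the right, use $\int\|f_z\|_2^2\,dz\le\|W_\beta\|_2^2\|f\|_2^2$. On the left, $F\ge0$ lets us keep only the products $\mu^{(n)}\times\mu^{(n)}$ from Lemma~\ref{lem:points}(c). Each $t_n$ is at least $L^2$ away from the ends of $I_1$, so each product contributes at least $(1-O(L^{-2}))F(0)w_n^2$. Moreover, $F(0)\sum_nw_n^2=\Sigma\bar w/\Delta\ge\Sigma$. Lemma~\ref{lem:points}(d) and \eqref{eq:kernel} therefore give
\begin{align*}
 \ell\le\Big(1-\frac1{2b}\Big)\ell+\frac{(1+o(1))e^b}{2b}\,T_1+O(\ell L^{-2}).
\end{align*}
Rearranging proves \eqref{eq:coarse}.

\subsection{Fine Point Sets: Proof of \eqref{eq:fine}}
Let $x_1=\sqrt{2L}+1$. Fix $r$ and consider an index $n$ with $|t_n-r|\le x_1$. Define
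\begin{align*}
 B_n(v)&=w_n\phi_\beta(v-t_n)\\
 J_n&=\{v:|v-\beta r-\alpha t_n|\le\log L\}.
\end{align*}
For $v\in J_n$, we have $|v-t_n|\le\beta x_1+\log L$, so $B_n(v)\ge e^{-\beta L-o(L)}$. Since $\beta<\sqrt\beta$, Lemma~\ref{lem:points}(a) applies to $m=\lfloor v\rfloor$. It gives $B_{u_n,r_m}(v)=(1+O(\sqrt L\,\epsilon))B_n(v)$. By \eqref{eq:hell},
\begin{align*}
 \int_m^{m+1}\big(\sqrt{g_{u_n}}-\sqrt{B_{u_n,r_m}}\big)^2dv=O(\cH_0^2).
\end{align*}
Sum over the $O(\log L)$ cells that meet $J_n$, and recall that $\|f\|_\infty\preceq e^{-L/2}$. We obtain
\begin{align}
 \int_{J_n}\Big(\sqrt{e^fg_{u_n}/B_n}-1\Big)^2dv=o(1).
 \label{eq:decoder}
\end{align}

Call $n$ \emph{unused} at $r$ if $|t_{u_n}(r)-t_n|\ge\log L$. In this case, as in \eqref{eq:affine}, the function $\sqrt{B_{u_n,r}/B_n}$ is either zero or the exponential of an affine function with slope at least $\frac12\log L$ in magnitude. Outside an interval of length $o(1)$, it is thus below $1/\log L$ or above $2$. There it differs from one by at least $1-o(1)$.

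By \eqref{eq:product}, the set $\{u_n\}\times J_n$ contributes to $\HD^2(P_r,e^fQ_r)$ the amount $w_n\phi(t_n-r)$ times
\begin{align*}
 \int_{J_n}\!\phi_{\alpha\beta}(v-\beta r-\alpha t_n)
 \bigg(\sqrt{\frac{B_{u_n,r}}{B_n}}-\sqrt{\frac{e^fg_{u_n}}{B_n}}\bigg)^{\!2}dv.
\end{align*}
The Gaussian weight is bounded and has mass $1-o(1)$ on $J_n$. For unused $n$, the integral is therefore at least $1-o(1)$, by \eqref{eq:decoder} and the triangle inequality.

Lemma~\ref{lem:points}(b) shows that the sets $\{u_n\}\times J_n$ are disjoint. It also shows that each label has at most one index that is not unused. Hence, for any $y>0$,
\begin{align*}
 &\HD^2(P_r,e^fQ_r)\\
 &\ \ge(1-o(1))\Big[\sum_{n:|t_n-r|\le x_1}\!\!\min\big(w_n\phi(t_n-r),y\big)-My\Big].
\end{align*}
Choose $y=\Delta\phi(\sqrt{2a})$ and define $\Phi(s)=\int\min(\phi(x),s)\,dx$. The integral of the bracket over $r\in I_2$ is at least
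\begin{align}
 \sum\nolimits_nw_n\big[\Phi(y/w_n)-\delta(x_1^2/2)\big]-My|I_2|.
 \label{eq:count}
\end{align}

The derivative of $w\mapsto\Phi(y/w)$ is
\begin{align*}
 -\frac{y}{w^2}\sqrt{8\log\frac{w}{y\sqrt{2\pi}}}.
\end{align*}
As $y$ is exponentially small, this is negative and increasing for $w\ge L^{-3}$. Jensen's inequality with the weights $w_n/\Sigma$, together with $\bar w\le\Delta$ and $M\Delta=2\sqrt{2a}$, gives
\begin{align*}
 \sum\nolimits_nw_n\Phi(y/w_n)\ge\Sigma\,\Phi(y/\Delta)=\Sigma\,\big(My+\delta(a)\big).
\end{align*}
We have $My=O(L)\,\delta(a)$ and $\delta(x_1^2/2)=o(\delta(a))$. Also, $|I_2|-\Sigma\le O(\ell L^{-2})$ by Lemma~\ref{lem:points}(d). Thus \eqref{eq:count} is at least $(1-o(1))\ell\,\delta(a)$. This proves \eqref{eq:fine} and completes the proof of Theorem~\ref{thm:conv}. \hfill$\blacksquare$

\section{Conclusions}
\label{sec:conc}
Scalar lattices come within $(1+o(1))\gamma(L)$ nats per stream of the Gaussian vector broadcast capacity region, uniformly over all channels. At a fixed signal-to-noise ratio, with Gaussian noise and strong Gaussian interference, no Gelfand--Pinsker scheme with the same auxiliary alphabet size improves even the leading constant. Two questions remain open. One is whether a joint design of the streams and precoders can reduce a weighted sum of the losses. The other is the best loss of general $M$-ary schemes when the interference power stays bounded.

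\section*{Appendix}
\subsubsection*{Proof of Lemma~\ref{lem:tilt}}
The inequality $\log s\le s-1$ with $s=\sqrt{y/x}$ gives
\begin{align*}
 x\log(x/y)\ge x-y+(\sqrt x-\sqrt y)^2.
\end{align*}
Insert $x=P$ and $y=e^fQ$, integrate, and use $\int P=\int Q=1$.

\subsubsection*{Proof of Lemma~\ref{lem:kernel}}
Write $[x]^+=\max(0,x)$. The Fej\'er kernel has transform $[1-|\xi|/\omega]^+$. The factor $\zeta^2/(\zeta^2+t^2)$ is the characteristic function of a variable $\Lambda$ with density $\frac\zeta2e^{-\zeta|s|}$. Hence
\begin{align*}
 \hat F(\xi)=\EX\big[\,[1-|\xi-\Lambda|/\omega]^+\big]\ge0.
\end{align*}
We have $\hat F\le\hat F(0)$ because $F\ge0$, and the value $\hat F(0)$ follows from $\EX[\min(|\Lambda|,\omega)]=(1-e^{-\zeta\omega})/\zeta$. For $\xi\ge0$ and $s_0=\xi-\omega$,
\begin{align*}
 \omega\hat F(\xi)\le\EX\big[[\Lambda-s_0]^+\big]
 \le\int_{s_0}^\infty\!(s-s_0)\frac\zeta2e^{-\zeta s}ds=\frac{e^{-\zeta s_0}}{2\zeta}.
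\end{align*}
The case $\xi<0$ follows by symmetry.

\subsubsection*{Proof of Corollary~\ref{cor:bc}}
Design stream $i$ as in Sec.~\ref{sec:ach}, but with $L_i$ in place of $L$. The orders of the error terms are unchanged since $L\le L_i<L+3$. A common value of $b$ was needed only in \eqref{eq:range}, which now requires $b_i\le b_l/\beta_l$. This holds for large $L$ because $b_i/b_l\to1$ and $\beta_l<1$ is fixed. Thus $C_i-R_i\le(1+o(1))\gamma(L_i)$.

The lower bounds follow from Theorem~\ref{thm:conv} and the remark after it, once we verify the condition on $\KL(Z_i)$. Changing stream $i$ does not affect the law of $Z_i$. If the sum in \eqref{eq:stream} is empty, as it is for receiver $K$, then $Z_i$ is Gaussian for all designs.

Otherwise, split $G_i$ into independent Gaussians $G_{i,l}$ of equal variance, one for each $l$. Data processing gives
\begin{align*}
 \KL(Z_i)\le\sum\nolimits_l\KL(\kappa_{i,l}X_l+G_{i,l}).
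\end{align*}
The number of terms is fixed. Up to scaling, each argument is $\varrho X_0+\sqrt{1-\varrho^2}\,G$, where $X_0$ is the unscaled input of stream $l$, $G$ is standard Gaussian, and $|\varrho|$ is bounded away from one. Write $p_{X_0}=(1+f)\phi$. By the proof of Lemma~\ref{lem:input}, we have $f=-1$ on a set of Gaussian measure $\Ot(e^{-L})$. Elsewhere, $|f|\le3\eta_l+\Ot(e^{-L})$, where $\eta_l^2\le e^{-L/\beta_l}$. Divergence is at most $\chi^2$-divergence, so Lemma~\ref{lem:nelson} bounds the term by
\begin{align*}
 \Ot\big(e^{-2L/(1+\varrho^2)}+e^{-L/\beta_l}\big).
\end{align*}
Hence $\KL(Z_i)\le e^{-(1+c)L_i}$ for some $c>0$ and all large $L$.

\begin{thebibliography}{99}
\bibitem{bc} M.~Y. \c{S}ener, G.~Kramer, S.~Shamai (Shitz), R.~B\"ohnke, and W.~Xu, ``Achieving Gaussian vector broadcast channel capacity with scalar lattices,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2024, pp. 1706--1711, arXiv:2402.04942.
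\bibitem{dpc21} M.~Y. \c{S}ener, R.~B\"ohnke, W.~Xu, and G.~Kramer, ``Dirty paper coding based on polar codes and probabilistic shaping,'' \emph{IEEE Commun. Lett.}, vol.~25, no.~12, pp. 3810--3813, 2021.
\bibitem{dpc24} M.~Y. \c{S}ener, R.~B\"ohnke, W.~Xu, and G.~Kramer, ``Achieving the dirty paper channel capacity with scalar lattices and probabilistic shaping,'' \emph{IEEE Commun. Lett.}, vol.~28, no.~1, pp. 29--33, 2024.
\bibitem{nelson} E.~Nelson, ``The free Markoff field,'' \emph{J. Funct. Anal.}, vol.~12, pp. 211--227, 1973.
\bibitem{gp} S.~I. Gelfand and M.~S. Pinsker, ``Coding for channel with random parameters,'' \emph{Probl. Control Inf. Theory}, vol.~9, no.~1, pp. 19--31, 1980.
\bibitem{costa} M.~Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol.~29, no.~3, pp. 439--441, 1983.
\bibitem{cs} G.~Caire and S.~Shamai, ``On the achievable throughput of a multiantenna Gaussian broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~7, pp. 1691--1706, 2003.
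\bibitem{wss} H.~Weingarten, Y.~Steinberg, and S.~Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~9, pp. 3936--3964, 2006.
\bibitem{esz} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, pp. 3820--3833, 2005.
\bibitem{ds} M.~Y. \c{S}ener, G.~Kramer, S.~Shamai (Shitz), R.~B\"ohnke, and W.~Xu, ``Polar coded quantization for distributed source coding,'' arXiv:2604.18335, 2026.
\bibitem{pre} Preprint on scalar dirty paper coding with short polar codes for MIMO broadcast channels, doi:10.20944/preprints202605.1186.v1, 2026.
\bibitem{lb} C.~Ling and J.-C. Belfiore, ``Achieving AWGN channel capacity with lattice Gaussian coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~10, pp. 5918--5929, 2014.
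\bibitem{cdl} A.~Campello, D.~Dadush, and C.~Ling, ``AWGN-goodness is enough: Capacity-achieving lattice codes based on dithered probabilistic shaping,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~3, pp. 1961--1971, 2019.
\bibitem{lylw} L.~Liu, Y.~Yan, C.~Ling, and X.~Wu, ``Construction of capacity-achieving lattice codes: Polar lattices,'' \emph{IEEE Trans. Commun.}, vol.~67, no.~2, pp. 915--928, 2019.
\bibitem{ll} L.~Liu, J.~Shi, and C.~Ling, ``Polar lattices for lossy compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~9, pp. 6140--6163, 2021; see also arXiv:1501.05683.
\bibitem{wv} Y.~Wu and S.~Verd\'u, ``The impact of constellation cardinality on Gaussian channel capacity,'' in \emph{Proc. Allerton Conf. Commun., Control, Comput.}, 2010, pp. 620--628.
\bibitem{ce} H.~Cohn and N.~Elkies, ``New upper bounds on sphere packings I,'' \emph{Ann. of Math.}, vol.~157, no.~2, pp. 689--714, 2003.
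\bibitem{ck} H.~Cohn and A.~Kumar, ``Universally optimal distribution of points on spheres,'' \emph{J. Amer. Math. Soc.}, vol.~20, no.~1, pp. 99--148, 2007.
\end{thebibliography}

\end{document}
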